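\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\title{Time-optimal two-peakon collisions under an arbitrary control bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a Camassa--Holm two-peakon with total momentum $P$, whose heights are driven by opposite controls of size at most $\alpha$. For every $\alpha>0$ a collision is controllable, and every time-optimal control is bang-bang with at most two switchings. Two switchings do occur. The constant strategy is optimal for all data of momentum $P$ if and only if $\alpha\ge 2P^2$. This extends and corrects a theorem of Cie\'slak and Das, who assumed $\alpha\ge P^2/2$ and asserted that the constant strategy is then optimal. For peaks of equal sign we find the asymptotics of the minimal time as $\alpha\to0$. If the two controls are independent, the constant strategy is optimal for all initially non-separating data of momentum $P$ if and only if $\alpha\ge(4+\pi^2)P^2/8$.
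\end{abstract}
\maketitle

\section{Introduction}

The Camassa--Holm equation
\begin{equation}\label{CH}
u_t-u_{zzt}+3uu_z-2u_zu_{zz}-uu_{zzz}=0
\end{equation}
was derived in \cite{CH} as a model of shallow water waves. It admits $n$-peakon solutions
\[
u(z,t)=\sum_{i=1}^np_i(t)e^{-|z-q_i(t)|},
\]
whose heights $p_i$ and positions $q_i$ follow the Hamiltonian flow of $H=\frac12\sum_{i,j}p_ip_je^{-|q_i-q_j|}$. A collision takes place when two positions meet in finite time. The collisions of the uncontrolled flow were characterized in \cite{BSS}, and studied by geometric methods in \cite{CGKM,K,CK}.

Cie\'slak and Das \cite{CD} asked how fast two peaks can be made to collide by controls $a_1=-a_2\in[-\alpha,\alpha]$ acting on their heights. Their main theorem assumes $\alpha\ge P^2/2$, where $P=p_1+p_2$. It states that a collision is controllable and that the constant control $a_1=-\alpha$ is time-optimal.

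In this paper we remove the assumption on $\alpha$. A collision is always controllable, and an optimal control switches at most twice, however small $\alpha$ is. As a result the minimal time is expressed by explicit quadratures. We also find that the optimality assertion of \cite{CD} needs a correction. It holds for $\alpha\ge2P^2$, but fails for some data whenever $P^2/2\le\alpha<2P^2$, since it may pay to pull the peaks apart first. In the range considered in \cite{CD} one switching always suffices.

The control problem and the main theorem are formulated in Section 2. In Section 3 a change of variables turns the collision into a regular crossing of a line, and controllability follows. Section 4 describes the optimal controls. The main step is a comparison of travel times, showing that an optimal pair of peaks never separates, approaches, and separates again. In Section 5 we drop the constraint $a_1=-a_2$ and find the sharp optimality threshold for the constant strategy when the peaks are not initially separating. There we also extend controllability to $n$-peakons with nonzero heights.

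Some of our tools have well-known predecessors. Collisions were regularized in other variables in \cite{BF}. Our coordinate is, up to a factor, the arclength across the collision line in the diagonal form of the metric from \cite{CGKM}. The relation between switchings and the sign of the velocity is classical for controlled oscillators \cite[Chapter 7]{LM}; see \cite{Ov} for switching bounds for the pendulum. The function $N$ of Section 4 comes from the theory of period functions \cite{CW,Ch}. The verification argument of Section 5 builds on the idea of \cite{CD} to use the collision time of the constant strategy as a candidate value function. Finally, controllability of the full equation \eqref{CH} on the circle is a different problem, treated in \cite{G,CDM}.

\section{Hamiltonian system with controls and the main theorem}

Following \cite{CD}, add $\sum_ia_i(t)\delta(z-q_i)$ to the left-hand side of \eqref{CH}. The peaks then obey
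\begin{equation}\label{sys}
\dot q_i=\sum_{j}p_je^{-|q_i-q_j|},\qquad
\dot p_i=\sum_{j}p_ip_je^{-|q_i-q_j|}\operatorname{sign}(q_i-q_j)-\frac{a_i}2,
\end{equation}
see \cite[Proposition 2.1]{CD}. Controls are measurable functions with values in $[-\alpha,\alpha]$, identified if they agree almost everywhere. Except in Proposition \ref{npeak}, we take $n=2$ and $q_1(0)<q_2(0)$, and write
\[
P=p_1(0)+p_2(0).
\]
The collision time $T$ is the first time at which $q_2-q_1\to0$. Until then, the peaks approach when $p_1>p_2$ and separate when $p_1<p_2$.

\begin{thm}\label{main}
Let $\alpha>0$, and consider \eqref{sys} with $n=2$ and $a_2=-a_1$.
\begin{itemize}
\item[(i)] For all initial data a collision is controllable and a time-optimal control exists. Every time-optimal control has the form
\[
a_1=-\alpha\ \text{ on }(0,t_1),\qquad a_1=\alpha\ \text{ on }(t_1,t_2),\qquad a_1=-\alpha\ \text{ on }(t_2,T),
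\]
with $0\le t_1\le t_2<T$. In particular, it switches at most twice.
\item[(ii)] If $p_1(0)\le p_2(0)$, or if $\alpha\ge P^2/2$, it switches at most once.
\item[(iii)] If $\alpha\ge2P^2$, then $a_1\equiv-\alpha$ is the unique time-optimal control. If $\alpha<2P^2$, there are data of total momentum $P$ for which $a_1\equiv-\alpha$ is not time-optimal.
\item[(iv)] Fix data with $p_1(0)p_2(0)>0$ and initial energy $H$. For all sufficiently small $\alpha$, every time-optimal control switches exactly twice if $p_1(0)>p_2(0)$, and exactly once otherwise. The minimal time $T_\alpha$ satisfies
\[
\lim_{\alpha\to0}\alpha T_\alpha=2\sqrt{2H}+|P|-\sqrt{4H-P^2}.
\]
\end{itemize}
\end{thm}

The formula for the minimal time is given in Corollary \ref{formula}. The second theorem allows the controls to change the total momentum.

\begin{thm}\label{indep}
Let $\alpha>0$, $n=2$, and let $a_1,a_2\in[-\alpha,\alpha]$ be independent.
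\begin{itemize}
\item[(i)] If $p_1(0)\ge p_2(0)$ and
\[
\alpha\ge\frac{4+\pi^2}{8}\,P^2,
\]
then $(a_1,a_2)\equiv(-\alpha,\alpha)$ is the unique time-optimal control. For every smaller $\alpha$ it fails to be optimal for some data with $p_1(0)=p_2(0)=P/2$.
\item[(ii)] This constant control is time-optimal for all data of total momentum $P$ if and only if $P=0$.
\end{itemize}
\end{thm}

\section{Controllability of a collision}

We begin with the change of variables. Define $x>0$ by $\cosh^2x=e^{q_2-q_1}$, and put
\[
m=\frac{p_1+p_2}2,\qquad \rho=\frac{p_1-p_2}2,\qquad v=\frac{a_2-a_1}4,\qquad w=-\frac{a_1+a_2}4 .
\]
The control bounds become $|v|+|w|\le\alpha/2$, and $a_2=-a_1$ means $w=0$, $v=-a_1/2$. Throughout, $\theta$, $s$ and $y$ denote the following functions of $x$:
\[
\theta=\tanh x,\qquad s=\theta^2,\qquad y=1-s=e^{q_1-q_2}.
\]

\begin{proposition}\label{red}
Up to the collision time, \eqref{sys} gives
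\begin{equation}\label{rho}
\dot x=-\rho\theta,\qquad \dot\rho=(\rho^2-m^2)y+v,
\end{equation}
and
\begin{equation}\label{x}
\ddot x=\theta\,(m^2y-v),\qquad \dot m=w.
\end{equation}
System \eqref{x} has global solutions on the whole $x$-axis. The collision time is the first zero $T$ of $x$, and $\dot x(T)<0$.
\end{proposition}

\begin{proof}
For $q_1<q_2$ we have $\dot p_1=-p_1p_2y-a_1/2$ and $\dot p_2=p_1p_2y-a_2/2$, where $p_1p_2=m^2-\rho^2$. Also $2\theta\dot x=\dot q_2-\dot q_1=-2\rho\theta^2$. This gives \eqref{rho} and $\dot m=w$. Since $d\theta/dx=y$,
\[
\ddot x=-\dot\rho\theta+\rho^2y\theta=\theta(m^2y-v).
\]
The right-hand side is bounded and Lipschitz in $x$ on bounded time intervals, so solutions are global. While $x>0$, the value $\rho=-\dot x/\theta$ is finite and the two-peakon is recovered from \eqref{x}. Finally, $x(T)=\dot x(T)=0$ would force $x\equiv0$.
\end{proof}

System \eqref{sys} is invariant under $(p,q,a)\mapsto(\kappa p(\kappa t),q(\kappa t),\kappa^2a(\kappa t))$ for $\kappa>0$. Unless stated otherwise, we therefore normalize $\alpha=2$. Then
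\[
|v|+|w|\le1,\qquad k:=m(0)^2=\frac{P^2}{2\alpha},
\]
where the last expression is invariant under the scaling.

Until Section 5 we assume $w=0$, so $m^2\equiv k$. The controls $v=1$ and $v=-1$ give $\ddot x=-g(x)$ and $\ddot x=f(x)$, respectively, where
\[
g=\theta(1-ky),\qquad f=\theta(1+ky).
\]
Let $G$ and $F$ be the primitives of $g$ and $f$ vanishing at $0$, and set
\[
h=\dot x^2+2G(x),\qquad\text{so that}\qquad 2G=-\log(1-s)-ks,\qquad \dot h=2\theta\dot x(1-v).
\]
On $(0,\infty)$ the function $g$ changes sign at most once, from negative to positive, and $G\to\infty$. Hence for every $h>0$ there is a unique $X>0$ with $2G(X)=h$. It satisfies $g(X)>0$, and $2G<h$ on $[0,X)$.

Consequently, \emph{the control $v\equiv1$ leads to a collision if and only if $h>0$.} In that case, if $\dot x(0)>0$, the solution increases to $X$ and then decreases to $0$.

\begin{proposition}\label{contr}
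For every $k\ge0$ and all data a collision is controllable, and a time-optimal control exists.
\end{proposition}

\begin{proof}
If $h(0)>0$, take $v\equiv1$. Otherwise start with $v=-1$, so that $\ddot x\ge\theta$ and $\dot h=4\theta\dot x$. As long as $\dot x<0$, the function $h$ strictly decreases from a nonpositive value. Since $2G(x)\le h$, this keeps $x$ away from $0$. Hence $\dot x$ becomes positive in finite time. From then on $x\to\infty$, so $h\ge2G(x)$ becomes positive. We then switch to $v=1$.

For existence, take a minimizing sequence of controls and a weak-$*$ convergent subsequence. Equation \eqref{x} is affine in $v$. By the Arzel\`a--Ascoli theorem, the solutions converge in $C^1$ on bounded intervals to the solution for the limit control. That solution vanishes at the infimum of the collision times.
\end{proof}

\section{Time-optimal control}

The problem is now to reach the line $x=0$ in minimal time with a smooth planar system, so the Pontryagin maximum principle \cite{LM} applies. Write the adjoint vector of $(x,\dot x)$ as $(\dot\eta,-\eta)$. For an optimal control, the principle gives a nontrivial solution of
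\begin{equation}\label{adj}
\ddot\eta=\partial_x\big[\theta(ky-v)\big]\,\eta,\qquad \eta(T)=0,
\end{equation}
such that $v$ maximizes $\theta\eta v$ almost everywhere, and
\begin{equation}\label{ham}
\dot\eta\dot x-k\theta y\eta+\theta|\eta|\equiv\lambda\ge0\quad\text{on }[0,T].
\end{equation}

\begin{lemma}\label{pmp}
An optimal control is $v=\operatorname{sign}\eta$. It has finitely many switchings and equals $1$ near $T$. At a switching from $-1$ to $1$ we have $\dot x>0$. At a switching from $1$ to $-1$ we have $\dot x<0$.
\end{lemma}

\begin{proof}
The zeros of $\eta$ are simple, hence finitely many. At each of them $\dot\eta\dot x=\lambda$. Since $\dot\eta(T)\ne0$ and $\dot x(T)<0$, we get $\lambda>0$ and $\dot\eta(T)<0$. So $\eta>0$ just before $T$, and $\dot\eta$ has the sign of $\dot x$ at every zero of $\eta$.
\end{proof}

The next lemma is the key step. It holds for every $k\ge0$.

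\begin{lemma}\label{noreturn}
Let $0\le t_0<t_1<t_2<T$. Suppose that an optimal control equals $1,-1,1$ on $(t_0,t_1)$, $(t_1,t_2)$, $(t_2,T)$, respectively. Then $\dot x(t_0)<0$.
\end{lemma}

\begin{proof}
Suppose that $\dot x(t_0)\ge0$. By Lemma \ref{pmp}, $\dot x(t_1)<0<\dot x(t_2)$. Let $\tau_0\in[t_0,t_1)$ be the last zero of $\dot x$ before $t_1$, and put $\ell=x(\tau_0)$. On $[t_1,t_2]$ the function $x$ is strictly convex, with a minimum at some $\tau_1$. On the last arc it reaches its turning point $X$ at some time $\tau_2$. Thus $x$ decreases on $[\tau_0,\tau_1]$ and increases on $[\tau_1,\tau_2]$.

\emph{Case $\ell\ge X$.} At some time in $[\tau_0,\tau_1)$ we have $x=X$ and $\dot x\le0$, hence $h\ge2G(X)$. Apply $v=1$ from that time on. The descent takes at most $T-\tau_2$, so the collision occurs before $T$. This is a contradiction.

\emph{Case $\ell<X$.} Let $\tau\in(\tau_1,\tau_2)$ be the time at which $x$ returns to $\ell$, and put $c=\dot x(\tau)>0$. We first bound the duration of this excursion. On $[\tau_0,\tau]$ we have $x\le\ell$, so
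\[
e:=\dot x^2+k\big(y(x)-y(\ell)\big)\ge\dot x^2,\qquad \dot e=-2v\theta\dot x\le2\sqrt e\,\tanh\ell .
\]
Since $e(\tau_0)=0$ and $e(\tau)=c^2$, it follows that
\begin{equation}\label{spent}
\tau-\tau_0\ge\frac c{\tanh\ell}.
\end{equation}

Next we bound the time which the excursion saves. For $\xi\in[\ell,X]$ put
\[
A(\xi)=2F(\xi)-2F(\ell),\qquad B(\xi)=2G(X)-2G(\xi).
\]
On $[\tau,\tau_2]$ we have $-g\le\ddot x\le f$, and therefore $\dot x^2\le\min(A+c^2,B)$.

The difference $A-B$ has derivative $4\tanh\xi>0$ and changes sign on $(\ell,X)$. Start at rest from $\ell$, use $v=-1$ until $A=B$, and then use $v=1$. This trajectory has $\dot x^2=\min(A,B)$ and comes to rest at $X$. Its duration exceeds $\tau_2-\tau$ by at most
\[
\int_\ell^X\Big(\frac1{\sqrt{\min(A,B)}}-\frac1{\sqrt{\min(A+c^2,B)}}\Big)d\xi
\le\int_\ell^X\Big(\frac1{\sqrt A}-\frac1{\sqrt{A+c^2}}\Big)d\xi .
\]
Since $A'=2f\ge2\tanh\ell$, the last integral is strictly less than
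\[
\frac1{2\tanh\ell}\int_0^\infty\Big(\frac1{\sqrt A}-\frac1{\sqrt{A+c^2}}\Big)dA=\frac c{\tanh\ell}.
\]
By \eqref{spent}, the new trajectory goes from rest at $\ell$ to rest at $X$ in less time than $\tau_2-\tau_0$. This contradicts optimality.
\end{proof}

If an optimal control had three or more switchings, the third from the end would go from $-1$ to $1$. There $\dot x>0$, contrary to Lemma \ref{noreturn}. If it has two switchings, the lemma with $t_0=0$ gives $\dot x(0)<0$, that is, $p_1(0)>p_2(0)$. Together with Proposition \ref{contr}, this proves part (i) of Theorem \ref{main} and the first case of (ii). It also yields the minimal time.

\begin{cor}\label{formula}
Let $\mathcal T(x_0,\sigma)$ be the minimal time from $x=x_0>0$, $\dot x=\sigma$, and put $h_0=\sigma^2+2G(x_0)$. If $\sigma\ge0$, then
\[
\mathcal T(x_0,\sigma)=\min_X\left\{\int_{x_0}^X\frac{d\xi}{\sqrt{\min\big(\sigma^2+2F(\xi)-2F(x_0),\,2G(X)-2G(\xi)\big)}}+\int_0^X\frac{d\xi}{\sqrt{2G(X)-2G(\xi)}}\right\},
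\]
where $X$ ranges over the points with $G(X)>0$ and $2G(X)\ge h_0$. If $\sigma<0$, then $\mathcal T(x_0,\sigma)$ is the smaller of
\[
\int_0^{x_0}\frac{d\xi}{\sqrt{h_0-2G(\xi)}}\qquad\text{and}\qquad
\inf_\ell\left\{\int_\ell^{x_0}\frac{d\xi}{\sqrt{\min\big(h_0-2G(\xi),\,2F(\xi)-2F(\ell)\big)}}+\mathcal T(\ell,0)\right\}.
\]
The first option is present only if $h_0>0$. In the second, $\ell\in(0,x_0)$ ranges over the points with $2G(\ell)\le h_0$ and $2F(x_0)-2F(\ell)\ge\sigma^2$.
\end{cor}

\begin{proof}
By the above and Lemma \ref{pmp}, an optimal trajectory is determined by its outer turning point $X$ and its inner turning point $\ell$, when these are present. On each arc, $\dot x^2$ is given by conservation of $\dot x^2+2G$ or of $\dot x^2-2F$. Under each minimum, the difference of the two entries is strictly monotone, because $f+g>0$. The stated constraints say that this difference vanishes on the interval of integration; its zero is the switching point. Thus each admissible $X$ or $\ell$ corresponds to a trajectory with the displayed duration, and the optimal ones are among these.
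\end{proof}

We turn to the range $k\le1$, that is, $\alpha\ge P^2/2$. Here $g>0$ on $(0,\infty)$, and \eqref{adj} can be solved explicitly on the last arc. Put
\[
R=\frac{2G}g,\qquad N=R'-1=1-\frac{2Gg'}{g^2},\qquad b=1-ky,\qquad r=\frac sb .
\]
Then $s\le b\le1$ and $s\le r\le1$. The function $R$ extends smoothly to $x=0$, with $R(0)=0$.

\begin{lemma}\label{zeta}
Let $k\le1$, and let $x$ solve $\ddot x=-g(x)$ with collision time $T$. Then
\begin{equation}\label{zetadef}
\zeta(t)=R(x)+\dot x\int_t^TN(x(t'))\,dt'
\end{equation}
solves $\ddot\zeta=-g'(x)\zeta$, with $\zeta(T)=0$ and $\dot\zeta(T)=\dot x(T)$. It is positive at every $t<T$ with $\dot x(t)\le0$. Moreover,
\begin{equation}\label{N}
N=r\big(\mu(s)(1+2kr)-2k\big)\ge r\Big(\frac12-k(2-r)\Big),\qquad
\mu(s):=\sum_{j\ge0}\frac{s^j}{(j+1)(j+2)}\ge\frac12 .
\end{equation}
\end{lemma}

\begin{proof}
Differentiation gives
\begin{equation}\label{zetadot}
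\dot\zeta=\dot x-g\int_t^TN\,dt'.
\end{equation}
Differentiating again and using $g(1-N)=g'R$, we obtain $\ddot\zeta=-g'\zeta$. Also $\dot\zeta\dot x-\zeta\ddot x=h>0$. So on the descent $\zeta/\dot x$ increases to $0$, which gives $\zeta>0$. At the turning point, $\zeta=R>0$.

For \eqref{N}, note that $-(1-s)\log(1-s)=s-\mu s^2$. Hence
\begin{equation}\label{gprime}
2Gy=s(b-\mu s),\qquad g^2=sb^2,\qquad g'=y(b+2ks),
\end{equation}
and $2Gg'/g^2=(1-\mu r)(1+2kr)$.
\end{proof}

On the last arc of an optimal trajectory, $\eta$ is thus a positive multiple of $\zeta$.

\begin{proof}[Proof of Theorem \ref{main}\,(iii)]
The condition $\alpha\ge2P^2$ means $k\le1/4$. Then $N\ge0$ by \eqref{N}. At the last switching we would have $\dot x>0$, hence $\zeta>0$, which is impossible. So every optimal control is $v\equiv1$.

Let $1/4<k\le1$. If $k<1$, then $r\to0$ and $N/r\to\frac12-2k<0$ as $x\to0$. If $k=1$, then $r=1$ and $N\to-\frac12$. In both cases $N<0$ on some interval $(0,\delta)$. Take a solution of $\ddot x=-g(x)$ which leaves $0$ at time $0$ with a positive speed so small that its turning point is below $\delta$. Then
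\[
\zeta(0)=\dot x(0)\int_0^TN\,dt<0 .
\]
Choose its state at a small positive time as the initial datum. The control $v\equiv1$ then violates $v=\operatorname{sign}\eta$, so it is not optimal.

If $k>1$, then $G<0$ near $0$. From a state at rest in that region, $v\equiv1$ gives no collision at all.
\end{proof}

\begin{rem}\label{example}
The failure of the constant strategy can be checked without the maximum principle. Take $\alpha=2$ and $p_1(0)=p_2(0)=1$, so that $\alpha=P^2/2$, and let $x(0)=\delta$ be small. With $v\equiv1$ we have $\ddot x=-\tanh^3x\ge-\delta^3$, so $T\ge\sqrt2/\delta$.

Now use $v=-1$ until $x=1$. Since $\ddot x\ge x\tanh1$, this takes time $O(\log(1/\delta))$. At that moment $2G(1)\le h\le2G(1)+2F(1)$, so $v=1$ completes the collision in bounded time. The ratio of the two collision times is therefore unbounded as $\delta\to0$.

The argument of \cite{CD} breaks down in their Lemma 4.1, which claims that the collision time of the constant strategy decreases in $p_1-p_2$. An integral along the trajectory is differentiated there only in its lower limit, although the trajectory itself also varies.
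\end{rem}

The remaining case of part (ii) is the following statement.

\begin{proposition}\label{one}
If $k\le1$, every optimal control switches at most once.
\end{proposition}

\begin{proof}
Suppose that there are two switchings $t_1<t_2$. Let $\bar x=\log(\sqrt2+\sqrt3)<1.15$, the point where $s=2/3$.

\emph{Step 1: $x(t_2)<\bar x$.} By \eqref{N}, $N\ge r(r-\frac32)\ge-\frac9{16}$ everywhere, so $R$ is increasing. For $x\ge\bar x$ we have $\mu\ge\frac34(2-\log3)>\frac23$ and $r\ge2/(3-k)$. Therefore
\[
N>\frac{2r}3(1+2kr-3k)\ge\frac{2r(1-k)^2}{3-k}\ge0\qquad\text{for }x\ge\bar x.
\]
At $\bar x$ we have $b=1-k/3\ge2/3$, so
\[
R(\bar x)=\sqrt{\tfrac32}\,\Big(2-\frac{2-\log3}{b}\Big)>0.79>\frac9{16}\bar x .
\]
Assume that $x(t_2)\ge\bar x$. On the last arc, $x<\bar x$ only during the final descent, where the speed is at least $\dot x(t_2)>0$. Then \eqref{zetadef} gives $\zeta(t_2)\ge R(\bar x)-\frac9{16}\bar x>0$, a contradiction.

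\emph{Step 2: an earlier collision.} On $(t_1,t_2)$ we have $\eta<0$ and $\ddot\eta=y(1+k-3ks)\eta$, and $\eta$ vanishes at both ends. Hence $1+k-3ks<0$ somewhere on this interval. This requires $k>1/2$ and $x>\bar x$. By Step 1, there is a time $t'<t_2$ with $x(t')=\bar x$ and $\dot x(t')\le0$.

Apply $v=1$ from $t'$ on. On $[0,\bar x]$ we have $g\ge\theta^3\ge\beta x^3$, with $\beta=(2/3)^{3/2}\bar x^{-3}$. So during the descent
\[
\dot x^2\ge\tfrac\beta2(\bar x^4-x^4)\ge\tfrac\beta2\bar x^2(\bar x^2-x^2),
\]
and the descent lasts at most $\pi/(\bar x\sqrt{2\beta})<1.03\,\pi$.

On the other hand, $g'=(1-s)(1-k+3ks)$ is affine in $k$. It is at most $2/3$ for $k=1/2$ and at most $3/4$ for $k=1$. Since $\zeta$ vanishes at $t_2$ and $T$, Sturm's comparison theorem gives $T-t_2\ge2\pi/\sqrt3>1.15\,\pi$. The modified control therefore produces an earlier collision, a contradiction.
\end{proof}

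It remains to treat small controls.

\begin{proof}[Proof of Theorem \ref{main}\,(iv)]
Here we do not rescale. Thus $m=P/2\ne0$ is fixed and $|v|\le\varepsilon:=\alpha/2$. Put $L=\log\cosh x$ and $c=(\dot x^2+m^2y)^{1/2}$. Then
\[
c\dot c=-v\dot L,\qquad |\dot c|\le\varepsilon,\qquad c^2=m^2-p_1p_2\theta^2 .
\]
So $c_0:=c(0)<|m|$, and a direct computation gives $H=m^2+c_0^2$. At a collision, $\Gamma:=c(T)>|m|$. The control $v\equiv\varepsilon$ conserves $c^2+2\varepsilon L$, so for small $\varepsilon$ it gives no collision. Hence at least one switching occurs, and by (ii) exactly one occurs if $\dot x(0)\ge0$.

For a trajectory with one switching, from $-\varepsilon$ to $\varepsilon$, let $c_1$ be the value of $c$ at the switching. Conservation of $c^2-2\varepsilon L$ and then of $c^2+2\varepsilon L$ gives
\begin{equation}\label{c1}
2c_1^2=\Gamma^2+c_0^2-2\varepsilon L(x(0)).
\end{equation}

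\emph{The limit when $\dot x(0)>0$.} At the turning point $X$ of an optimal trajectory, $2\varepsilon L(X)>m^2\tanh^2X$. Hence $X\to\infty$, and the value of $c$ there is $o(1)$. The function $c$ passes through the values $c_0,c_1,o(1),\Gamma$ in this order. By $|\dot c|\le\varepsilon$ and \eqref{c1},
\begin{equation}\label{low}
\varepsilon T_\alpha\ge2c_1-c_0+\Gamma-o(1)\ge\sqrt{2(m^2+c_0^2)}+|m|-c_0-o(1).
\end{equation}

For the converse, fix $\Gamma>|m|$ and switch from $-\varepsilon$ to $\varepsilon$ when $c^2+2\varepsilon L=\Gamma^2$. By \eqref{c1}, this happens at a point $x$ of order $1/\varepsilon$. In the region $x\le\varepsilon^{-1/2}$, we have $\dot x\ge\dot x(0)$ on the way out and $\dot x^2\ge\Gamma^2-m^2-2\varepsilon^{1/2}$ on the way back. The time spent there is $O(\varepsilon^{-1/2})$.

In the region $x\ge\varepsilon^{-1/2}$ we have $\ddot x=-v+o(\varepsilon)$. There $\dot x$ rises from $c_0+o(1)$ to $c_1+o(1)$ and then falls to $-\Gamma+o(1)$. Hence $\varepsilon T\to\sqrt{2(\Gamma^2+c_0^2)}+\Gamma-c_0$. Letting $\Gamma\downarrow|m|$ shows that \eqref{low} is sharp, and this is the asserted limit. Both bounds remain valid for initial states which converge, as $\varepsilon\to0$, to a state with $\dot x>0$ and $c=c_0$.

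\emph{The limit when $\dot x(0)\le0$.} Let $\hat x$ be the solution with $v=0$. It conserves $c=c_0<|m|$, so it stays away from $0$, and $\ddot{\hat x}=m^2\theta y>0$. Hence $\dot{\hat x}$ vanishes at a unique time $t_0\ge0$, and $0<\dot{\hat x}\le c_0$ afterwards. On bounded intervals, controlled solutions converge to $\hat x$ in $C^1$ as $\varepsilon\to0$, uniformly in the control. Restarting at time $t_0+1$ reduces the claim to the previous case.

\emph{Two switchings when $\dot x(0)<0$.} Now $t_0>0$. Suppose that, along a sequence $\varepsilon\to0$, there are optimal controls with a single switching time $t_2$. By \eqref{c1}, $\varepsilon t_2\ge c_1-c_0$ is bounded below by a positive constant. So $t_2\to\infty$.

Normalize $|\eta(0)|+|\dot\eta(0)|=1$, and recall that $\eta<0$ on $(0,t_2)$. A subsequence converges to a nontrivial solution $\hat\eta\le0$ of the equation linearized along $\hat x$. Zeros of $\hat\eta$ are simple, so $\hat\eta<0$ on $(0,\infty)$.

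The function $\dot{\hat x}$ solves the same linear equation. Their Wronskian is the constant
\[
W=\dot{\hat\eta}\dot{\hat x}-\hat\eta\ddot{\hat x}=-\hat\eta(t_0)\ddot{\hat x}(t_0)>0 .
\]
For $t>t_0$ the derivative of $\hat\eta/\dot{\hat x}$ is $W/\dot{\hat x}^2\ge W/c_0^2$. So $\hat\eta$ eventually becomes positive, a contradiction.
\end{proof}

This completes the proof of Theorem \ref{main}.

\section{Extensions to more general systems}

We return to $\alpha=2$ and allow all controls with $|v|+|w|\le1$. The threshold in Theorem \ref{indep} reads
\[
m(0)^2\le k_*:=\frac4{4+\pi^2}<0.3 .
\]
With $\omega=\sqrt{1-m^2}$, the inequality $m^2\le k_*$ is equivalent to $\pi|m|\le2\omega$.

For $m^2<1$, let $V(x,\dot x,m)$ be the collision time of the constant control $(v,w)=(1,0)$. When studying $V$ we use the notation of Section 4 with $k=m^2$. Since $\dot x(T)<0$, the function $V$ is smooth, and it satisfies
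\begin{equation}\label{lin}
\dot xV_x-gV_{\dot x}=-1 .
\end{equation}
Differentiating \eqref{lin}, we find that along the trajectory of the constant control
\[
\frac d{dt}V_{\dot x}=-V_x,\qquad \frac d{dt}V_x=g'V_{\dot x},\qquad \frac d{dt}V_m=-2m\theta yV_{\dot x}.
\]
At the collision, $V_{\dot x}=V_m=0$ and $V_x=-\dot x(T)/h$. By Lemma \ref{zeta},
\begin{equation}\label{grad}
V_{\dot x}=\frac\zeta h,\qquad V_x=-\frac{\dot\zeta}h,\qquad V_m=2mZ\theta V_{\dot x},\qquad
Z:=\frac1{\theta\zeta}\int_t^T\theta y\zeta\,dt',
\end{equation}
where $Z$ is defined when $\zeta\ne0$. In particular, $V_{\dot x}>0$ when $\dot x\le0$.

The first lemma compares the effects of the two controls.

\begin{lemma}\label{Z}
If $m^2<2/3$, $x>0$ and $\dot x\le0$, then $0<Z<\pi/(4\omega)$.
\end{lemma}

\begin{proof}
Follow the trajectory of the constant control from the given state. Along it $\rho\ge0$, $\zeta>0$, and $s$ decreases. By \eqref{rho},
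\begin{equation}\label{rhodot}
\dot\rho=y(\rho^2+\omega^2)+s,\qquad \dot\theta=-y\rho\theta,\qquad \ddot\theta=-y(b+2\rho^2s)\theta .
\end{equation}
By \eqref{gprime}, $\ddot\zeta=-y(b+2ks)\zeta$. Hence
\[
\theta\dot\zeta-\zeta\dot\theta=2\int_t^T\theta y\zeta\,s\,(k-\rho^2)\,dt'\le2ks\,\theta\zeta Z ,
\]
and so
\[
\dot Z=-y-Z\Big(\frac{\dot\theta}\theta+\frac{\dot\zeta}\zeta\Big)\ge-y+2y\rho Z-2ksZ^2 .
\]

Write $\rho=\omega\cot\phi$ with $\phi\in(0,\pi/2]$, and define
\[
Z_0=\frac{\phi-\sin\phi\cos\phi}{2\omega\sin^2\phi}\le\frac\phi{2\omega}.
\]
Direct differentiation gives
\[
(\rho^2+\omega^2)\frac{dZ_0}{d\rho}=2\rho Z_0-1,\qquad
-\frac{dZ_0}{d\rho}=\frac{1-\phi\cot\phi}{\omega^2}\ge\frac{\phi^2}{3\omega^2}>2kZ_0^2 .
\]
With \eqref{rhodot} this yields $\dot Z_0<-y+2y\rho Z_0-2ksZ_0^2$. Thus $D=Z-Z_0$ satisfies
\[
\dot D>\big(2y\rho-2ks(Z+Z_0)\big)D,
\]
and the coefficient is bounded below on $[0,T)$. If $D(0)\ge0$, then $D$ would become positive and stay away from $0$ as $t\to T$. But $Z$ and $Z_0$ both tend to $0$, because $\theta$ and $\zeta$ have simple zeros at $T$ and $\rho\to\infty$. Hence $Z<Z_0\le\pi/(4\omega)$ at $t=0$.
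\end{proof}

Consider now an arbitrary admissible trajectory with $m(0)^2\le k_*$, and put
\[
\nu(t)=\min_{[0,t]}|m|,\qquad Q(x,\nu)=V(x,0,\nu).
\]
The function $\nu$ is Lipschitz, and $0\le-\dot\nu\le|w|\le1-v$ almost everywhere. The second lemma shows that an interval of separation always loses time.

\begin{lemma}\label{loop}
Suppose that $\dot x>0$ on an open interval of length $\tau$, and $\dot x=0$ at its endpoints. Let $(x_0,\nu_0)$ and $(x_1,\nu_1)$ be the values of $(x,\nu)$ at its left and right endpoints. Then
\[
Q(x_0,\nu_0)-Q(x_1,\nu_1)<\tau .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the derivatives of $Q$.} In this step $k=\nu^2\le k_*$ and $\omega=\sqrt{1-\nu^2}$. At rest, $h=2G$ and $\zeta=R$. By \eqref{grad}, \eqref{zetadot} and Lemma \ref{Z},
\begin{equation}\label{Qd}
0\le Q_\nu=\frac{2\nu Z}{b}\le\frac{\pi\nu}{2\omega(1-\nu^2y)},\qquad Q_x=\frac1R\int_0^QN\,dt .
\end{equation}
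Since $k<0.3$, \eqref{N} gives $N\ge r(3r-1)/10\ge-1/120$. Moreover, $N<0$ implies $s\le r<1/3$, so $y>2/3$. Hence $N\ge-y/80$ everywhere.

By \eqref{rhodot}, $\int_0^Qy\,dt\le\pi/(2\omega)<2$. Also $2G\ge(1-k)s+s^2/2\ge sb$, that is, $R\ge\theta$. We conclude that
\begin{equation}\label{Qx}
\theta Q_x\ge-\frac1{40}.
\end{equation}

Write $\omega_i=\sqrt{1-\nu_i^2}$. For $\nu=0$ we have $N\ge0$, so $Q(\cdot,0)$ is nondecreasing. As $x_0<x_1$, \eqref{Qd} gives
\[
Q(x_0,\nu_0)-Q(x_1,\nu_1)\le Q(x_0,\nu_0)-Q(x_0,0)\le\frac\pi2\Big(\frac1{\omega_0}-1\Big)\le\frac{\sqrt{4+\pi^2}-\pi}2<0.3 .
\]
So we may assume that $\tau\le0.3$, and that the interval is $(0,\tau)$.

\emph{Step 2: the change of $x$.} On this interval $\rho<0$ and $\dot\rho\le\rho^2+1$, while $\rho(0)=\rho(\tau)=0$. Hence $|\rho(t)|\le\tan(\tau-t)$. Using $\dot x=\theta|\rho|$ and \eqref{Qx}, we get
\begin{equation}\label{xgain}
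Q(x_0,\nu_0)-Q(x_1,\nu_0)\le\frac1{40}\int_0^\tau|\rho|\,dt\le\frac{\tau^2}{40}.
\end{equation}

\emph{Step 3: the change of $\nu$.} Put $\Delta=\nu_0-\nu_1$, $y_1=y(x_1)$ and $\beta=1-\nu_1^2y_1\in[0.7,1]$. If $\Delta=0$, we are done by \eqref{xgain}, so let $\Delta>0$. We have $m^2y\ge\nu_1^2y_1$ on $(0,\tau)$, and $\int_0^\tau v\,dt\le\tau-\Delta$. Integrating the equation for $\rho$ in \eqref{rho} gives
\begin{equation}\label{Delta}
\Delta\le\beta\tau+\int_0^\tau\rho^2dt\le\beta\tau+\tan\tau-\tau\le\beta\tau+\frac{\tau^2}9 .
\end{equation}

For $\nu\ge\nu_1$ we have $\beta/(1-\nu^2y_1)\le\omega_1^2/\omega^2$. By \eqref{Qd} and $\pi\nu_0\le2\omega_0$,
\begin{align*}
\beta\big(Q(x_1,\nu_0)-Q(x_1,\nu_1)\big)
&\le\frac{\pi\omega_1^2}2\Big(\frac1{\omega_0}-\frac1{\omega_1}\Big)
=\frac\pi{2\omega_0}\cdot\frac{\omega_1(\nu_0+\nu_1)\Delta}{\omega_0+\omega_1}\\
&\le\Delta\Big(1-\frac\Delta{2\nu_0}\Big)\frac{2\omega_1}{\omega_0+\omega_1}
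\le\Delta\Big(1-\frac\Delta{2\nu_0}\Big)\Big(1+\frac{\nu_0\Delta}{2\omega_0^2}\Big)\le\Delta-\frac{\Delta^2}2 .
\end{align*}
The last step uses $\frac1{2\nu_0}-\frac{\nu_0}{2\omega_0^2}>\frac12$, which holds for $\nu_0^2\le0.3$. The function $\Delta-\Delta^2/2$ increases on $[0,1]$. Combining this with \eqref{Delta} and \eqref{xgain}, we obtain
\[
Q(x_0,\nu_0)-Q(x_1,\nu_1)\le\tau+\tau^2\Big(\frac1{9\beta}-\frac\beta2+\frac1{40}\Big)<\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{indep}]
Let $m(0)^2\le k_*$ and $\dot x(0)\le0$. Take any admissible control with a finite collision time $T$. The function
\[
J(t)=t+V(x(t),\dot x(t),\nu(t))
\]
is Lipschitz. Here $J(0)$ is the collision time of the constant control, and $J(T)=T$. By \eqref{x}, \eqref{lin} and \eqref{grad}, almost everywhere on $\{\dot x\le0\}$,
\begin{equation}\label{J}
\dot J=\theta V_{\dot x}\big(1-v+(m^2-\nu^2)y+2\nu Z\dot\nu\big)\ge\theta V_{\dot x}(1-2\nu Z)(1-v),
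\end{equation}
where $V$ and $Z$ are evaluated at $(x,\dot x,\nu)$. By Lemma \ref{Z}, $2\nu Z<1$. So $\dot J\ge0$ on this set, with strict inequality when $v<1$.

Since $\dot x(0)\le0$ and $\dot x(T)<0$, the set $\{\dot x>0\}$ is a countable union of intervals as in Lemma \ref{loop}. Across each of them $J$ strictly increases. Hence $T\ge J(0)$, with equality only if $v=1$, and therefore $w=0$, almost everywhere. This proves optimality and uniqueness in (i).

To prove sharpness, note that when $m^2<1$, every admissible trajectory satisfies
\[
\frac d{dt}V(x,\dot x,m)=-1+\theta V_{\dot x}(1-v+2mZw)
\]
wherever $\zeta\neq0$. If $\zeta>0$ and $2|m|Z>1$ at the initial state, use $(v,w)=(0,-\operatorname{sign}m)$ for a short time and $(1,0)$ afterwards. This strictly shortens the collision time.

Let $k_*<k<1$, and start at rest from $x=\delta$. As $\delta\to0$, the collision time of the constant control tends to $\pi/(2\omega)$, and both $x/\delta$ and $\zeta/\delta$ tend to $\cos\omega t$. So $Z\to\pi/(4\omega)$ at the initial state, and $2|m|Z>1$ for small $\delta$. For $k=1$ use Remark \ref{example}. For $k>1$ use a state at rest with $G<0$. This completes (i).

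For (ii), let $P=0$. Then $\nu\equiv0$ and $N\ge0$, so $V_{\dot x}>0$ at all states. Thus \eqref{J} holds on all of $[0,T]$, and the constant control is optimal.

If $k>1/4$, Theorem \ref{main}\,(iii) shows that it is not always optimal. If $0<k\le1/4$, take a solution of $\ddot x=-g(x)$ leaving $0$ at time $0$ with positive speed. Then $\zeta>0$ on $(0,T)$, while $\theta\zeta\to0$ as $t\to0$. Hence $Z\to\infty$, and $2|m|Z>1$ at the states reached at small positive times.
\end{proof}

We close with controllability for any number of peaks. We use two facts from \cite[Sections 6 and 7]{BSS} on the uncontrolled flow with $q_1<\dots<q_n$ and nonzero heights. A collision occurs in finite time if $p_i>0>p_{i+1}$ for some $i$. If no collision occurs, then the heights have limits $c_i$ and $q_{i+1}-q_i\to\infty$ as $t\to\infty$.

\begin{proposition}\label{npeak}
Let $n\ge2$, $q_1(0)<\dots<q_n(0)$, and $p_i(0)\ne0$ for all $i$. For every $\alpha>0$ and every $j<n$, some control with $a_j=-a_{j+1}\in[-\alpha,\alpha]$, and $a_i=0$ for all other $i$, makes two of the peaks collide in finite time.
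\end{proposition}

\begin{proof}
We may assume that the uncontrolled solution does not collide. Fix $\tau>0$ with $c_j+\alpha\tau/2>0>c_{j+1}-\alpha\tau/2$. Apply $a_j=-\alpha$ on $[t_0,t_0+\tau]$, and no control at other times.

Put $K=\max_i|c_i|+\alpha\tau+1$. As long as all $|p_i|\le K$, each gap shrinks by at most $2nK\tau$ during this interval. So the interaction terms in $\dot p_i$ tend to $0$ uniformly as $t_0\to\infty$. For large $t_0$ the bound $|p_i|\le K$ therefore persists, and $p_j>0>p_{j+1}$ at time $t_0+\tau$. Each remaining height solves a linear homogeneous equation and stays nonzero. The uncontrolled flow now leads to a collision.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BSS} R. Beals, D. H. Sattinger, J. Szmigielski, \emph{Multipeakons and the classical moment problem}, Adv. Math. 154 (2000), 229--257.

\bibitem{BF} A. Bressan, M. Fonte, \emph{An optimal transportation metric for solutions of the Camassa--Holm equation}, Methods Appl. Anal. 12 (2005); arXiv:math/0504450.

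\bibitem{CH} R. Camassa, D. D. Holm, \emph{An integrable shallow water equation with peaked solitons}, Phys. Rev. Lett. 71 (1993), 1661--1664.

\bibitem{Ch} C. Chicone, \emph{The monotonicity of the period function for planar Hamiltonian vector fields}, J. Differential Equations 69 (1987), 310--321.

\bibitem{CW} S.-N. Chow, D. Wang, \emph{On the monotonicity of the period function of some second order equations}, \v{C}asopis P\v{e}st. Mat. 111 (1986), 14--25.

\bibitem{CDM} S. Chowdhury, R. Dutta, D. Mondal, \emph{Global approximate controllability of the Camassa--Holm equation by a finite dimensional force}, arXiv:2403.13075.

\bibitem{CD} T. Cie\'slak, B. Das, \emph{Time-optimal control of a two-peakon collision}, arXiv:2105.10343.

\bibitem{CGKM} T. Cie\'slak, M. Gaczkowski, M. Kubkowski, M. Ma{\l}ogrosz, \emph{Multipeakons viewed as geodesics}, Bull. Pol. Acad. Sci. Math. 65 (2017), 153--164.

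\bibitem{CK} T. Cie\'slak, W. Kry\'nski, \emph{Geometric aspects of two- and threepeakons}, arXiv:2010.02713.

\bibitem{G} O. Glass, \emph{Controllability and asymptotic stabilization of the Camassa--Holm equation}, J. Differential Equations 245 (2008), 1584--1615.

\bibitem{K} W. Kry\'nski, \emph{Dissipative prolongations of the multipeakon solutions to the Camassa--Holm equation}, arXiv:1709.00258.

\bibitem{LM} E. B. Lee, L. Markus, \emph{Foundations of Optimal Control Theory}, Wiley, New York, 1967.

\bibitem{Ov} A. Ovseevich, \emph{Complexity of the minimum-time damping of a physical pendulum}, arXiv:1311.5729.

\end{thebibliography}
\end{document}
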